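# SETH-Tight Bounds for Computing Bucket-Average Histograms for Range Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A histogram with one average per bucket is the classical summary for estimating range counts. Gilbert, Kotidis, Muthukrishnan and Strauss showed how to choose the $B$ buckets that minimize the total squared error over all ranges. For $M$ records with $n$ attribute values, their algorithm takes time $O(n^3BM)$, provided the two end pieces of an answer are rounded separately. We prove two limits on improving it.

First, assume the Strong Exponential Time Hypothesis (SETH) and fix $\gamma>0$. Then no exact algorithm takes time $M^{1-\gamma}n^{o(\log n)}$, and no $(1+\epsilon)$-approximation scheme takes time $\epsilon^{-1/2+\gamma}n^{o(\log n)}\,\mathrm{polylog}\,M$. This holds with or without rounding. Without rounding, both exponents, $1$ and $1/2$, are attained.

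Second, if each complete answer is rounded to the nearest integer, the problem is strongly NP-hard. It then has no pseudopolynomial algorithm at all, unless P = NP.

## 1 Introduction

Query optimizers and approximate query engines need to know roughly how many records fall in a given range of an attribute. They commonly split the attribute domain into buckets and keep the average frequency of each. The accuracy of the resulting estimates depends on where the bucket boundaries are placed.

For equality queries, the best $B$ buckets on a domain of size $n$ can be found in time $O(n^2B)$ [8]. For all range queries together, the errors of different buckets interact. Gilbert et al. [6] call the best histogram for this workload OPT-A. They compute it by a dynamic program that records the interaction, in time $O(n^3BM)$, where $M$ is the number of records [6, Theorem 2]. They also give an approximation scheme. Muthukrishnan and Strauss [11] later gave polynomial time approximations for the related problem in which the stored values are free.

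A database may have far more records than attribute values, so the factor $M$ matters. We ask whether it can be reduced, even to $M^{0.99}$. We know of no published lower bound for this problem. Our contributions are the following.

1. **[Tight Exponents]**

   Let OPT be the optimal error, and let $\theta_1,\theta_2,\theta_3\ge0$. Under SETH, no $(1+\epsilon)$-approximation scheme for OPT-A runs in time
   $$M^{\theta_1}(1+\mathrm{OPT})^{\theta_2}\epsilon^{-\theta_3}\,n^{o(\log n)}\qquad\text{with}\qquad\theta_1+2\theta_2+2\theta_3<1.$$
   In particular, the linear dependence on $M$ in [6] is optimal. If the dependence on $n$ is a fixed polynomial, the lower bound already holds for a suitable constant number of buckets.

   For unrounded answers the bound is sharp. Every triple with $\theta_1+2\theta_2+2\theta_3\ge1$ is attained, up to a factor polynomial in $n$, $\log M$ and $\log(1/\epsilon)$. Moreover, $o(\log n)$ cannot be replaced by $O(\log n)$.

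2. **[The Role of Rounding]**

   Equation (1) of [6] leaves open how an answer is rounded to an integer, but the recurrence there needs the two end pieces to be rounded separately. We show that some such restriction is necessary unless P = NP. When the whole answer is rounded to the nearest integer, the problem is strongly NP-hard.

The first result is an analogue of the SETH bound for Subset Sum by Abboud et al. [1]. Unlike Subset Sum, unrounded OPT-A can be solved in quasi-polynomial time, and our proof takes a different route. It builds on the recursive parametric shortest path instances of Carstensen [2] and Mulmuley and Shah [10], as presented by Gajjar and Radhakrishnan [4]. Those instances have $2^{\Theta(\log^2v)}$ optimal paths on $v$ vertices, with weights bounded by $2^{O(\log^3v)}$. We need the number of optimal paths to be nearly linear in the largest slope, and we must keep this property when turning a graph into an array.

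**Map.** Section 2 has the definitions and the matching upper bounds. Section 3 encodes a formula as a graph. Section 4 encodes a graph as an array and proves the lower bound. Section 5 treats nearest-integer rounding, and Section 6 concludes.

## 2 Histograms and their error

The input is an array $A[1..n]$ of non-negative integers with sum $M\ge1$. Let $P_i=A[1]+\dots+A[i]$ for $0\le i\le n$. A histogram is given by its *knots* $0=i_0<\dots<i_r=n$, with $r\le B$. Let $L$ agree with $P$ at the knots and be affine between them. The slopes of $L$ are the bucket averages, and the estimate for the range $[i+1,j]$ is $L_j-L_i$.

We consider three ways of reporting the estimate.

- *Unrounded.* It is reported as it is.
- *Piecewise.* The contribution of each partly covered bucket is rounded up or down, by an efficiently computable rule that depends only on that bucket and the covered part. Theorem 2 of [6] applies to this convention.
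- *Nearest.* The whole estimate is rounded to the nearest integer, with any rule for ties.

SSE is the sum of the squared errors over all ranges, and OPT is its minimum over histograms. For a vector $x$ indexed by $0,\dots,n$, put
$$\|x\|_*^2=\min_\mu\sum_i(x_i-\mu)^2=\|x\|^2-\frac{(\sum_i x_i)^2}{n+1}.$$
Write $\delta=P-L$ and $V=\|\delta\|_*^2$. For unrounded answers,
$$\mathrm{SSE}=\sum_{i<j}(\delta_j-\delta_i)^2=(n+1)V.\tag{1}$$

We will describe hard instances by integer vectors $P$ with $P_0=P_n=0$ and $|P_i|\le C$, for a positive integer $C$. The actual array is $A[i]=P_i-P_{i-1}+2C$. It is non-negative and has $M=2Cn$. The added constant changes neither $\delta$ nor the fractional part of any estimate. Either kind of rounding changes SSE by $O(n^2C)$, and leaves it unchanged if all slopes of $L$ are integers.

SETH [7] states that for every $\gamma>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\gamma)N})$.

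### 2.1 A Warm-up: Matching Upper Bounds

The upper bounds use a standard device for variance objectives, which is to guess the mean (see Katoh [9]). Answers in this subsection are unrounded.

For fixed $\mu$, the quantity $\sum_i(\delta_i-\mu)^2$ is additive over buckets. The dynamic program of [8] therefore finds a minimizer $H_\mu$ in $O(n^2B)$ arithmetic operations. Suppose an optimal histogram has $V=V^*$ and its vector $\delta$ has mean $\mu^*$. Then
$$V(H_\mu)\le V^*+(n+1)(\mu-\mu^*)^2,\qquad 2(\mu^*)^2\le V^*.\tag{2}$$
The second inequality holds because $\delta_0=\delta_n=0$.

**Theorem 1** *For unrounded answers, and up to factors polynomial in $n$, $\log M$ and $\log(1/\epsilon)$, an optimal histogram can be found in time $\min\{M,\sqrt{1+\mathrm{OPT}},\,n^{O(\log n)}\}$. For $0<\epsilon\le1$, a $(1+\epsilon)$-approximation can be found in time $\epsilon^{-1/2}$.*

**Proof.** The sum of $L$ over a bucket is a half-integer, so $\mu^*$ is a multiple of $1/(2n+2)$. Try these multiples in order of absolute value, stopping when $2\mu^2$ exceeds the best $V$ found. By (2), this finds the optimum in $O(1+\sqrt{n\,\mathrm{OPT}})$ trials. The bound in terms of $M$ follows from $\mathrm{OPT}\le n^2M^2$.

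Alternatively, drop the common term $(n+1)\mu^2$. Finding $H_\mu$ is then a shortest path problem in an acyclic graph with $O(nB)$ vertices and weights affine in $\mu$. On $v$ vertices, the optimal cost of such a problem has at most $v^{\log v+O(1)}$ linear pieces (Gusfield [5]; see [4]). The pieces can be listed with $O(1)$ shortest path computations each [3]. As in [12], it suffices to try one path per piece.

For the approximation, let $Q$ be the minimum of $\|\delta\|^2$ over histograms. If $Q=0$ we are done. By (2), $V^*\le Q\le(n+1)V^*$. Hence a grid on $[-\sqrt Q,\sqrt Q]$ with spacing at most $\sqrt{\epsilon Q}/(n+1)$ contains a $\mu$ with $V(H_\mu)\le(1+\epsilon)V^*$. Such a grid needs $O(n/\sqrt\epsilon)$ points. ∎

## 3 From formulas to paths

A *layered graph* of length $T$ has layers $0,\dots,T$. The first layer is a single source and the last is a single sink. Edges go from one layer to the next, and there are no parallel edges. Each edge has integer weights $\lambda_e$ and $q_e$. A positive integer $U$ is a *weight bound* if $|\lambda_e|\le U$ and $|q_e|\le U^2$ for all $e$. The *defect* of a source-to-sink path is
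$$\mathrm{def}(\pi)=\sum_{e\in\pi}q_e-\Big(\sum_{e\in\pi}\lambda_e\Big)^2.$$
This has the same shape as $V$. We will encode $2^N$ assignments as paths of defect zero, with $U$ only slightly larger than $2^N$.

### 3.1 Storing Digits in a Mean

Fix positive integers $k$ and $m$, and put $R=km$ and $b=20R$. We first build graphs in which every layer is $\{0,\dots,R\}$. We call the current vertex the *register*. An edge carries either a *sample* $z$ or a *credit*. For a path with $s$ samples, define its *mean* and *excess* by
$$\bar z=\frac1s\sum z,\qquad E=\frac1s\Big(\sum z^2-\sum\text{credits}\Big)-\bar z^2.$$
Suppose a path consists of parts with equally many samples, possibly joined by credit edges. Its excess is then the average excess of the parts, plus the variance of their means, minus $1/s$ times the joining credits.

For $0\le i\le k$ and an integer $c$ with $|c|\le b^i/2$, we define a graph $\Gamma_i(c)$ whose paths have $s_i=4^{k-i}$ samples. The graph $\Gamma_k(c)$ has one edge $r\to r$ for each $r$, with sample $cr$.

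For $i<k$, put $c'=c-b^i$, so that $b^i/2\le|c'|\le3b^i/2$. The *up-link* has an edge $r\to r'$ whenever $0\le r'-r<m$. This edge *shows the digit* $r'-r$ *at level* $i$, and has credit
$$\frac{s_i}{2}\,(c'r-b^ir')^2.$$
The *down-link* has the same edges reversed, with the same digits and credits. Then $\Gamma_i(c)$ is the series composition
$$\underbrace{\Gamma_{i+1}(2c'),\ \text{up-link},\ \Gamma_{i+1}(2b^i)}_{\text{first half}},\ \ \underbrace{\Gamma_{i+1}(2b^i),\ \text{down-link},\ \Gamma_{i+1}(2c')}_{\text{second half}}.$$
The new parameters are admissible because $3b^i\le b^{i+1}/2$. Recursive copies joined by links that shift a register come from [2, 10]. The credits here are chosen so that the intended paths tie exactly.

Call a path through $\Gamma_i(c)$ from register $r$ *honest* if it ends at $r$, has excess zero, shows a single digit $d_l$ at each level $l=i,\dots,k-1$, and has mean $cr+X$, where $X=\sum_l d_lb^l$. We call $X$ its *value*. The value determines the digits.

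**Lemma 2 (Digit Lemma)**

1. *Every path through $\Gamma_i(c)$ is honest or has excess at least $b^{2i}/16$.*
2. *For every $r\le im$ and all digits $d_i,\dots,d_{k-1}\in\{0,\dots,m-1\}$, there is an honest path from $r$ with these digits.*

**Proof.** We use downward induction on $i$. Both parts are clear for $i=k$.

Consider a path through one half. Let its link edge join $r$ and $r'\ge r$, and put $D=c'r-b^ir'$. Then $|D|\le\frac52b^iR=b^{i+1}/8$. In terms of its two recursive parts, the excess of the half is
$$\frac{E_1+E_2}{2}+\frac{(\bar z_1-\bar z_2)^2}{4}-D^2.$$
If one part is not honest, this is at least $b^{2i+2}(1/32-1/64)$.

If both parts are honest, their means are $2c'r+X_1$ and $2b^ir'+X_2$. The excess is then $(D+(X_1-X_2)/2)^2-D^2$. Distinct values differ by at least $b^{i+1}$, so for $X_1\ne X_2$ this is at least $b^{2i+2}/8$.

Thus a half has excess at least $b^{2i+2}/64$ unless its parts are honest with a common value $X$. In that case call the half *good*. A good half has excess $0$ and mean $c'r+b^ir'+X$.

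Now take a whole path. If some half is not good, the excess is at least $b^{2i+2}/128\ge b^{2i}/16$. Otherwise the register goes from $r$ to $r'$ to $r''$, and the halves have values $X$ and $X'$. The excess is
$$\tfrac14\big(c'(r-r'')+X-X'\big)^2.$$
Since $|c'|R<b^{i+1}/2$ and $|c'|\ge b^i/2$, this is at least $b^{2i}/16$ unless $X=X'$ and $r=r''$. In that case the mean is $cr+b^i(r'-r)+X$, and the path is honest.

For part 2, take $r'=r+d_i\le(i+1)m\le R$ and use four honest recursive parts with the remaining digits. ∎

### 3.2 Checking Clauses

Fix $\kappa\ge3$. Given a $\kappa$-CNF formula on $N$ variables and an integer $k$ with $\kappa\le k\le N$, split the variables into groups $0,\dots,k-1$ of size at most $\lceil N/k\rceil$. Put $m=2^{\lceil N/k\rceil}$, and read a digit at level $l$ as an assignment to group $l$.

For each set $I$ of $\kappa$ levels, take a copy of $\Gamma_0(0)$. Augment its vertices with a memory that holds the most recent digit shown at each level in $I$. Start at the single vertex whose register and memory are zero. Accept a vertex of the last layer if its register is zero and its memory satisfies every clause whose variables lie in the groups of $I$. Join the accepted vertices to one new vertex, by edges with no sample and no credit. Put these $\binom k\kappa$ graphs in series.

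A complete path has $s=\binom k\kappa4^k$ samples. Give a sample edge the weights $(\lambda_e,q_e)=(z,sz^2)$, a link edge $(0,-s\cdot\text{credit})$, and the other edges $(0,0)$.

**Theorem 3** *For fixed $\kappa$, this layered graph has $2^{O(k+N/k)}$ vertices and weight bound $U=2^{N+O(k\log k)}$. Its length depends only on $k$ and $\kappa$, and it can be built in time polynomial in its size. All defects are non-negative integers. Some path has defect zero if and only if the formula is satisfiable.*

**Proof.** A copy of $\Gamma_0(0)$ has length $(5\cdot4^k-2)/3$, and an augmented layer has at most $(R+1)m^\kappa$ vertices. Samples are at most $3b^{k-1}R\le b^k$ in absolute value, and credits are at most $sb^{2k}$. So we may take $U=sb^k\le s(40k)^k2^N$.

The defect is $s^2$ times the excess. The excess is the average excess of the copies plus the variance of their means. By Lemma 2 it is non-negative, and it vanishes exactly when all copies are traversed honestly with the same digits. Every clause is checked in some copy. Hence such a path exists exactly when some choice of digits satisfies the formula. ∎

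## 4 From paths to arrays

We now turn a layered graph into an array with $M\le n^{O(1)}U$. The difficulty is that costs of order $U^2$ must be set to polynomial additive accuracy, using integers only of order $U$. We first confine the knots to chosen positions, then force them to follow a path of the graph, and finally tune the cost of each edge. All implied constants in Sections 4.1–4.3 and 5 are absolute.

### 4.1 Confining the Knots

Fix positions $t_v$, called *sites*, which include $0$, $n$ and at least one other position. Assume that consecutive sites are at least $10^6B^2$ apart. The positions strictly between two consecutive sites form a *gap*. Each site has two integers $y_v$ and $g_v$ of absolute value at most $2G$, and both are zero at the sites $0$ and $n$.

Define a vector $P^\circ$ by adding up, over all interior sites $v$, the patterns
$$y_v\,(1,-2,1)\ \text{ at } t_v,\dots,t_v+2\qquad\text{and}\qquad g_v\,(1,-1,0,-1,1)\ \text{ at } t_v-2,\dots,t_v+2.$$

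Define a *noise* vector $\nu$ as follows. It is zero at the sites. Each gap is tiled by the blocks $(1,-2,1)$ and $(1,-1,-1,1)$, and the entries in the first gap are then tripled. Any stretch of at least six positions can be tiled. Unless we say otherwise, a gap has at most three short blocks followed by long ones. Both blocks are orthogonal to affine sequences.

The instance is
$$P=P^\circ+h\nu,\qquad h=n^3G.$$
It satisfies $P_{t_v}=y_v$, $\sum_iP_i=0$ and $|P_i|=O(h)$.

**Lemma 4 (Noise Lemma)** *For large $n$, any tiling, and any histogram with at most $B$ buckets, the following hold.*

1. *If all knots are sites, then*
$$V=\|P\|^2+\|L\|_*^2+2\sum_{\text{buckets }uv}\frac{(y_v-y_u)(g_v-g_u)}{t_v-t_u}.\tag{3}$$
2. *Otherwise $V\ge\|P\|^2$.*

**Proof.** Since $P$ sums to zero, $V=\|P\|^2+\|L\|_*^2-2\langle P,L\rangle$. In part 1, $L$ is affine between consecutive sites, so it is orthogonal to the noise and to the $y$-patterns. The $g$-pattern at $v$ contributes $g_v\sigma_v$ to $\langle P,L\rangle$, where $\sigma_v$ is the slope of $L$ after $v$ minus its slope before $v$. Collecting these terms by bucket gives (3).

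For part 2, let $L^\nu$ interpolate $\nu$ at the knots. Only blocks containing a knot contribute to $\langle\nu,L^\nu\rangle$, so $|\langle\nu,L^\nu\rangle|\le72B$.

Call an integer *heavy* if it is the value of $\nu$ at an endpoint of a bucket of length at least $10^6B$. Every gap is overlapped by such a bucket. For the first gap, the left endpoint of that bucket gives a heavy value in $\{0,\pm3,-6\}$. For the last gap, the right endpoint gives one in $\{0,\pm1,-2\}$. Some gap contains a knot, and every bucket overlapping that gap has an endpoint in it, so there is also a nonzero heavy value. These three values cannot all be equal.

Hence every real $\mu$ is at distance at least $1/2$ from a heavy value. Along the corresponding bucket, $L^\nu$ changes by at most $12$. It therefore stays within $1/4$ of that value for at least $10^6B/48$ positions. Thus $\|L^\nu\|_*^2\ge10^6B/768>144B+1$, and
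$$\|\nu-L^\nu\|_*^2=\|\nu\|^2-2\langle\nu,L^\nu\rangle+\|L^\nu\|_*^2\ge\|\nu\|^2+1.$$
Interpolation is linear in the data, and $P^\circ$ has entries $O(G)$. So $V-\|P\|^2\ge h^2-O(nhG)\ge0$. ∎

### 4.2 Forcing a Path

Take a layered graph of length $T$ and weight bound $U$ that has a source-to-sink path. Let the integer $W$ be at least its number of vertices and at least a large absolute constant. Number the vertices of each layer by distinct elements of $\{0,\dots,W-1\}$, in any way that gives $0$ to the source and the sink. Set
$$B=8T,\quad Z=W^9,\quad K=Z^6,\quad\eta=1/K,\quad\ell=K^2,\quad n=B\ell,$$
$$S=n^7,\qquad Y=n^{12}U,\qquad G=n^4Y.$$
Note that $B\le Z$ and $Z^{12}\le n\le Z^{13}$.

Each site $v$ has a *column* $j\in\{0,\dots,B\}$, an integer offset $\tau_v$ and a rational label $a_v$. Its position and its *ideal height* are
$$t_v=j\ell+K\tau_v,\qquad\hat y_v=(j\bmod2)+\eta a_v.$$

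A vertex with number $x$ in layer $i$ gives a site in column $8i$, with $\tau=2Wx$ and $a=0$. Let $e$ be an edge from this vertex to a vertex with number $x'$. Put $\xi_e=2Wx+x'$ and $\zeta_e=2Wx'+x$. The edge gives seven sites of its own, $e_1,\dots,e_7$, in columns $8i+1,\dots,8i+7$. Together with its tail $e_0$ and its head $e_8$, they form the *chain* of $e$:

| | $e_0$ | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ | $e_6$ | $e_7$ | $e_8$ |
|---|---|---|---|---|---|---|---|---|---|
| $\tau$ | $2Wx$ | $-\xi_e$ | $\zeta_e$ | $-\zeta_e$ | $\zeta_e$ | $-\zeta_e$ | $\zeta_e$ | $-\zeta_e$ | $2Wx'$ |
| $a$ | $0$ | $5W^2\xi_e$ | $5W^2\xi_e$ | $0$ | $0$ | $0$ | $0$ | $a_e$ | $0$ |

There are $O(W^2)$ sites. The offsets in a column are distinct and $O(W^2)$, so sites are at least $K\ge10^6B^2$ apart. For a source-to-sink path $\pi$, let $H_\pi$ be the $B$-bucket histogram whose knots are the sites on the chains of its edges.

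Choose $a_e$ so that the signed area under the polygonal line through the nine points $(t_v,Y\hat y_v)$ of the chain is
$$4\ell Y+S\lambda_e.\tag{4}$$
For $a_e=0$ this area is $4\ell Y(1+O(\eta W^4))$, and the coefficient of $a_e$ in it is $\Theta(\eta\ell Y)$. Hence $a_e=O(W^4)$.

We claim that there are numbers $\alpha_v,\beta_v=O(W^8)$, zero at the source and the sink, such that for all $u,v$ in consecutive columns
$$(a_v-a_u)^2-(\tau_v-\tau_u)^2=\omega(u,v)+\alpha_u+\beta_v,\tag{5}$$
where $\omega(u,v)=0$ if $u,v$ are consecutive on a chain and $\omega(u,v)\ge1$ otherwise.

For $u=e_1$ and $v=f_2$, the left side is $25W^4(\xi_e-\xi_f)^2-(\xi_e+\zeta_f)^2$. Take $\alpha_u=-(\xi_e+\zeta_e)^2$ and $\beta_v=0$. This works because $0\le\xi_e+\zeta_f<4W^2$.

At every other step, one of the two columns has all labels zero. The left side is then
$$(\tau_u+\tau_v)^2+(a_u^2-2\tau_u^2)+(a_v^2-2\tau_v^2),$$
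and we put the last two terms into $\alpha_u$ and $\beta_v$. Between two columns of edge sites, $(\tau_u+\tau_v)^2=(\zeta_e-\zeta_f)^2$ serves as $\omega$. For fixed $v=e_1$, the integer $(\tau_u+\tau_v)^2$ is uniquely minimized by $u=e_0$, and we move its minimum into $\beta_v$. For fixed $u=e_7$, it is uniquely minimized by $v=e_8$, and we move its minimum into $\alpha_u$. This proves the claim.

All of $|a_v|,|\tau_v|,|\alpha_v|,|\beta_v|$ are at most $Z$. For $v$ in column $j$, put
$$c_v=\frac{\alpha_v+\beta_v}{2},\qquad\hat g_v=-(j\bmod2)+\eta a_v+(-1)^j\eta^2c_v,\qquad\Phi_v=\eta\tau_v+\eta^2\,\frac{\beta_v-\alpha_v}{2}.$$
Call integers $y_v,g_v$ *accurate* if they vanish at the source and the sink and
$$y_v/Y=\hat y_v+O(Z^{-15}),\qquad g_v/G=\hat g_v+O(Z^{-15}).$$
For the resulting vector $P$, define
$$E_0=(n+1)\Big(\|P\|^2-\frac{2BYG}{\ell}\Big)-\frac{n^2Y^2}{4}.\tag{6}$$

**Lemma 5** *For accurate $y,g$, any tiling, and each of the three conventions, every histogram with at most $B$ buckets that is not of the form $H_\pi$ has $\mathrm{SSE}\ge E_0+n^3Y^2/2$.*

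**Proof.** For sites with $t_u<t_v$, let
$$w(u,v)=\frac{\ell}{YG}\cdot\frac{(y_v-y_u)(g_v-g_u)}{t_v-t_u}.$$
Write $\Delta$ for the difference between $v$ and $u$. Suppose $u$ and $v$ are in columns $j$ and $j+1$, and put $\chi=(-1)^j$. Then
$$\Delta\hat y=\chi+\eta\Delta a,\qquad\Delta\hat g=-\chi+\eta\Delta a-\chi\eta^2(c_u+c_v),\qquad\Delta t/\ell=1+\eta\Delta\tau.$$
Expand to second order in $\eta$, using $\eta^3Z^3=Z^{-15}$, and apply (5):
$$\begin{aligned}w(u,v)&=-1+\eta\Delta\tau+\eta^2\big((\Delta a)^2-(\Delta\tau)^2-c_u-c_v\big)+O(Z^{-15})\\&=-1+\Phi_v-\Phi_u+\eta^2\omega(u,v)+O(Z^{-15}).\end{aligned}\tag{7}$$

All other pairs have $w\ge-1/2$. Indeed, if the columns have the same parity, both normalized differences in the numerator are $O(\eta Z)$ and $\Delta t/\ell\ge\eta$, so $|w|=O(\eta Z^2)$. If the columns are an odd distance at least $3$ apart, then $w\ge-1/3-O(\eta Z)$.

Take a histogram whose knots are sites and which is not any $H_\pi$. If some bucket does not join consecutive columns, then
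$$\sum w\ge-(B-1)(1+O(\eta Z))-\tfrac12\ge-B+\tfrac13.$$
Otherwise there are exactly $B$ buckets, the terms $\Phi$ cancel, and some $\omega$ is at least $1$. Then $\sum w\ge-B+\eta^2-O(Z^{-14})$. In both cases $\sum w\ge-B+\eta^2/2$, so (3) gives
$$V\ge\|P\|^2-\frac{2BYG}{\ell}+\frac{YG}{\ell^2}.$$
By part 2 of Lemma 4, this also holds when some knot is not a site.

Since $YG/\ell^2\ge n^2Y^2$, the unrounded SSE is at least $E_0+n^3Y^2$. Rounding changes it by $O(n^2h)=O(n^9Y)$, which is less than $n^3Y^2/2$. ∎

### 4.3 Tuning the Edges

It remains to choose accurate integers that give each $H_\pi$ the right error. Vertex sites get $y_v=0$ and $g_v=\lfloor G\hat g_v\rfloor$. The other sites belong to a single edge, so we treat each edge $e$ separately. Subscripts $0,\dots,8$ now refer to its chain.

*Heights.* Let $D_e$ be $8\ell^2$ times the product of the eight bucket lengths of the chain. Then $D_e\le n^{10}$. For $r=1,\dots,6$, let $y_r$ be the largest multiple of $D_e$ that is at most $Y\hat y_r$. Let $y_7$ be the largest multiple strictly below $Y\hat y_7$.

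All slopes on the chain are now integers. Its area and the target (4) are both multiples of $4\ell^2$. The area falls short by a positive amount that is $O(\ell n^{10})$. So the shortfall is $4\ell^2z$ for an integer $z$ with $1\le z\le n^{10}$.

At this point $y_3=y_5$, $y_4=y_6=0$ and $t_4-t_3=t_6-t_5$. The slope changes at $e_4$ and $e_5$ are therefore $\sigma$ and $-\sigma$, for an integer $\sigma=\Theta(Y/\ell)$.

Now add to the heights the tent function that has slope $z$ on $[t_3,t_5]$, has slope $-z$ on $[t_5,t_7]$, and is zero elsewhere. Both intervals have length $2\ell$, so the area becomes exactly (4). Slopes remain integers. Every height is within $O(n^{10})=O(Z^{-15}Y)$ of $Y\hat y_r$. The two slope changes become
$$\sigma_4=\sigma,\qquad\sigma_5=-\sigma-2z.$$
These are large numbers with a small nonzero sum, which gives the fine control we need.

*Costs.* With $L$ interpolating the chain, define
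$$\mathrm{cost}(e)=\sum_{t_0<i\le t_8}L_i^2+\frac{2YG}{\ell}\sum_{r=1}^8w(e_{r-1},e_r).$$
We want it to be close to
$$\frac{2YG}{\ell}\,(-8+\Phi_8-\Phi_0)+\frac{S^2q_e+nYS\lambda_e}{n+1}.\tag{8}$$
Start with $g_r=\lfloor G\hat g_r\rfloor$. By (7), the discrepancy is $O(Z^{-15}YG/\ell+\ell Y^2)=O(Z^{-15}YG/\ell)$.

The cost depends on $g_4$ and $g_5$ through the term $-2(g_4\sigma_4+g_5\sigma_5)$. For integers $i$ and $j$, adding $i+j$ to $g_4$ and $j$ to $g_5$ therefore changes it by
$$-2i\sigma+4jz.$$
Choose $i$ to bring the absolute discrepancy down to at most $\sigma$. Then choose $j$ to bring it down to at most $2z\le2n^{10}$. We have $|i|=O(Z^{-15}G)$ and $|j|=O(Y)=O(Z^{-15}G)$, so the integers remain accurate.

**Theorem 6** *The array and $E_0$ can be computed in time polynomial in $W$ and $\log U$. They satisfy $n=W^{O(1)}$ and $M=O(n^{20}U)$. Under each convention, every source-to-sink path $\pi$ has*
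$$\big|\mathrm{SSE}(H_\pi)-E_0-n^{14}\,\mathrm{def}(\pi)\big|\le n^{12},$$
*and every other histogram with at most $8T$ buckets has $\mathrm{SSE}\ge E_0+n^{27}/2$.*

**Proof.** The construction uses polynomially many operations on rationals with $O(\log(nU))$ bits, and $M=O(nh)=O(n^{20}U)$. The last assertion follows from Lemma 5.

The slopes of $H_\pi$ are integers, so rounding has no effect on it. Let $\lambda$ and $q$ be the total weights of $\pi$. Since $L_0=L_n=0$, the sum $\sum_iL_i$ is the area under $L$, which is $nY/2+S\lambda$ by (4). Equations (1) and (3) give
$$\mathrm{SSE}(H_\pi)=(n+1)\Big(\|P\|^2+\sum_{e\in\pi}\mathrm{cost}(e)\Big)-\Big(\frac{nY}{2}+S\lambda\Big)^2.$$
Replacing each cost by (8) changes this by at most $2T(n+1)n^{10}\le n^{12}$. The terms $\Phi$ and $nYS\lambda$ then cancel, leaving $E_0+S^2(q-\lambda^2)$. ∎

### 4.4 The Lower Bound

**Theorem 7** *Assume SETH. Fix one of the three conventions, and fix $\theta_1,\theta_2,\theta_3\ge0$ with $\theta=\theta_1+2\theta_2+2\theta_3<1$.*

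1. *No algorithm, given $A$, $B$ and $\epsilon$, finds a histogram with at most $B$ buckets and error at most $(1+\epsilon)\mathrm{OPT}$ in time $O\big(M^{\theta_1}(1+\mathrm{OPT})^{\theta_2}\epsilon^{-\theta_3}n^{o(\log n)}\big)$.*
2. *For every constant $c$ there is a constant $B$ such that no algorithm for this one value of $B$ does so in time $O\big(M^{\theta_1}(1+\mathrm{OPT})^{\theta_2}\epsilon^{-\theta_3}n^c\big)$.*

**Proof.** By SETH, choose $\kappa\ge3$ so that $\kappa$-SAT has no $O(2^{(1+\theta)N/2})$ time algorithm. Apply Theorem 3 to a $\kappa$-CNF formula. If the graph has no source-to-sink path, the formula is unsatisfiable. Otherwise apply Theorem 6.

If the formula is satisfiable, then $\mathrm{OPT}\le E_0+n^{12}$. If not, then $\mathrm{OPT}\ge E_0+n^{14}-n^{12}$. In either case $\mathrm{OPT}\le n^2(M+2)^2$. With $\epsilon=n^{-2}(M+2)^{-2}$, the algorithm returns a histogram of error at most $\mathrm{OPT}+1$, and evaluating it decides satisfiability. Moreover,
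$$M^{\theta_1}(1+\mathrm{OPT})^{\theta_2}\epsilon^{-\theta_3}\le U^\theta n^{O(1)}.$$

For part 1, take $k=\lceil\sqrt N\rceil$. Then $n=2^{\Theta(\sqrt N)}$ and $U=2^{N+o(N)}$. The total time is $2^{\theta N+o(N)}$, a contradiction.

For part 2, take $k$ constant, so that $B=8T$ is constant. Then $U=O(2^N)$, and the total time is $O(2^{\theta N+C'N/k})$, where $C'$ depends only on $c$ and $\kappa$. A large enough $k$ gives a contradiction. ∎

An exact algorithm is an approximation for every $\epsilon$. So the case $\theta_2=\theta_3=0$ rules out exact algorithms with time $M^{1-\gamma}n^{o(\log n)}$. Factors polylogarithmic in $M$ can be absorbed by increasing $\theta_1$ slightly.

## 5 Rounding to the nearest integer

When a whole answer is rounded, the fractional parts of its two end pieces interact. We use this interaction to let one bucket test which denominator occurs in the average of a distant bucket.

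Let $[x]=\lfloor x+1/2\rfloor$ and $\rho(x)=x-[x]$. For odd $p$, Hermite's identity gives
$$\sum_{r=0}^{p-1}\rho(x-r/p)=\rho(px).\tag{9}$$
Suppose all $L_i$ have odd denominators. Then there are no ties, and $\rho$ is an odd function on the differences $L_j-L_i$. The error on the range $[i+1,j]$ is $\delta_j-\delta_i+\rho(L_j-L_i)$. Squaring and summing gives
$$\mathrm{SSE}=(n+1)V+2\sum_j\delta_j\,\varphi(L_j)+O(n^2),\qquad\varphi(x)=\sum_{i=0}^n\rho(x-L_i).\tag{10}$$

**Theorem 8** *Under nearest-integer rounding, computing OPT is NP-hard even when $M\le n^{O(1)}$. Unless P = NP, there is neither a pseudopolynomial exact algorithm nor a $(1+\epsilon)$-approximation scheme with time polynomial in $n$, $M$ and $1/\epsilon$.*

**Proof.** We reduce from 3-SAT. Assign the smallest odd primes to the literals, a different one to each.

*The graph.* Take two parallel routes for each variable, one for each of its literals. Take three parallel routes for each clause, one for each literal in it. Every route has seven edges, and the groups of routes are joined in series. On the $r$th route of a group, *mark* edge number $2r$. Each layer then meets at most one marked edge.

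A marked variable edge has *modulus* $p_e$ equal to the prime of its literal. A marked clause edge has modulus $p_e=K$, and its *target* is the prime of the negation of its literal. A path has a *conflict* if it contains a marked clause edge and also the variable edge whose modulus is that edge's target. The formula is satisfiable exactly when some path has no conflict.

*The array.* Give all edges weight zero and take $U=1$. Take $W$ odd, polynomially bounded, and larger than all the primes. Then $K$ is odd.

In the chain of $e$, the buckets $e_3e_4$ and $e_5e_6$ both have length $d_e=K(K+2\zeta_e)\ge\ell$. For a marked variable edge, give its head the number $0$ and its tail a number $x<p_e$ such that $p_e$ divides $K+2x$. Then $p_e$ divides $d_e$ for every marked edge.

Carry out Section 4.3. Then, for every marked edge, add the integer $d_e/p_e\le n$ to $y_4$ and $y_5$. Its two buckets $e_3e_4$ and $e_5e_6$ now have slopes $1/p_e$ and $-1/p_e$ modulo $1$; call them *fractional*. All other slopes on chains remain integers. The fractional buckets occupy disjoint intervals.

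Build $P$ from these new heights, using a tiling specified below, and define $E_0$ by (6). The heights are still accurate, so Lemma 5 applies.

*The error of a path.* In (3), the new heights change the last two terms for $H_\pi$ by $O(n^2Y+nG)$, and the tiling affects only $\|P\|^2$. By Theorem 6, therefore, $(n+1)V=E_0+O(h)$. Also $\delta_j=h\nu_j+O(G)$ and $|\varphi|\le n$. Equation (10) becomes
$$\mathrm{SSE}(H_\pi)=E_0+2hF+O(h),\qquad F=\sum_j\nu_j\,\varphi(L_j).\tag{11}$$

In a fractional bucket, the $d_e$ values of $L$ are equidistributed modulo $1$ over the multiples of $1/p_e$. Elsewhere $L$ is integral. By (9),
$$\varphi(x)=n_0\,\rho(x)+\sum_{\text{marked }e\in\pi}\frac{2d_e}{p_e}\,\rho(p_ex),\tag{12}$$
where $n_0$ counts the positions outside the fractional buckets of $H_\pi$. The coefficients sum to at most $n+1$. Since $\varphi$ vanishes on integers, only fractional buckets contribute to $F$.

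*Variable edges.* In a fractional bucket of prime modulus $p$, keep the default tiling. The sequence $\varphi(L_j)$ has odd period $p$. In each gap, apart from $O(1)$ entries, $\nu$ has period $4$ and sums to zero over a period. By the Chinese remainder theorem, any $4p$ consecutive products in that stretch sum to zero. Each gap thus contributes $O(pn)$. All these buckets together contribute $O(W^3n)=O(Zn)$.

*Clause edges.* Consider a fractional bucket $(t,t+d]$ of modulus $K$ and target $p^*$. Here $L_{t+j}\equiv\chi j/K\pmod1$ for a sign $\chi$. The terms of (12) with modulus $K$ vanish at these points.

Let $p$ be $1$ or one of the primes. Let $J_p$ be the set of integers $j\in[0,d)$ such that $(j/K,(j+1)/K)$ contains an odd multiple of $1/(2p)$. These are the places where $[pj/K]$ increases by one. Put $\Psi_i=\nu_0+\dots+\nu_i$, which is bounded and vanishes at sites. The noise in the bucket is orthogonal to $j\mapsto pj/K$, so summation by parts gives
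$$\sum_{j=1}^d\nu_{t+j}\,\rho(pL_{t+j})=\chi\sum_{j\in J_p}\Psi_{t+j}.\tag{13}$$

We have $|J_p|=pd/K$. Distinct points among all the odd multiples considered differ by at least $1/(2W^2)$. So distinct members of $J=\bigcup_pJ_p$ are more than $20$ apart, and $J_p\cap J_{p'}=J_1$ for distinct primes $p,p'$.

We now choose the tiling of this bucket. For each $j\in J$ such that $t+j$ is more than $10$ from every site, we arrange that
$$\Psi_{t+j}=\chi\ \text{ if } j\in J_{p^*}\setminus J_1,\qquad\Psi_{t+j}=0\ \text{ otherwise}.$$
To do so, place a block $(1,-2,1)$ with its first, second or third entry at $t+j$. This gives $\Psi_{t+j}=1$, $-1$ or $0$, respectively. The remaining stretches have at least six positions and can be tiled. The tiling does not depend on $\pi$.

Only $O(W^2)$ indices in all these buckets lie near a site, and together they affect $F$ by $O(Zn)$. Apart from this error, (12) and (13) show that the bucket contributes zero, unless $\pi$ contains the variable edge $f$ of modulus $p^*$. In that case it contributes
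$$\frac{2d_f}{p^*}\cdot\frac{(p^*-1)d}{K}\ge\frac{\ell^2}{K}=Z^{18}.$$

*The gap.* Recall that $n\le Z^{13}$. A path without a conflict has $F=O(Z^{14})$, and a path with a conflict has $F\ge Z^{18}-O(Z^{14})$. By Lemma 5, all other histograms have error at least $E_0+n^{27}/2$, while $h=n^{19}$. By (11), the formula is therefore satisfiable exactly when $\mathrm{OPT}\le E_0+hZ^{16}$.

The reduction takes polynomial time and has $M=O(n^{20})$. Finally, all errors are polynomially bounded integers, so an approximation with a suitable inverse polynomial $\epsilon$ is exact. ∎

## 6 Conclusions

Under SETH, the dynamic program of [6] has the best possible exponent in the number of records. For unrounded answers, the best exponents in OPT and in $1/\epsilon$ are both $1/2$. Unless P = NP, no pseudopolynomial algorithm handles nearest-integer rounding of whole answers.

The Digit Lemma also has a consequence outside histograms. In $\Gamma_0(0)$, give a sample edge the weight $z^2-2\mu z$ and a link edge minus its credit. A path from register $0$ to register $0$ then has weight $s_0(E+(\bar z-\mu)^2-\mu^2)$. When $\mu$ equals one of the $m^k$ values $X$, the shortest paths are exactly the honest paths of value $X$. Taking $m=2^k$ gives $v$-vertex graphs whose parametric shortest path cost has $v^{\Omega(\log v)}$ pieces. The weights have $O(\log^2v)$ bits, compared with $O(\log^3v)$ in [10].

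Our lower bounds use a small $\epsilon$ and an $M$ that is at least a large power of $n$. They do not address the best dependence on $n$, or approximation with fixed $\epsilon$ under nearest-integer rounding.
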